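# Almost Searchable Graphs: Greedy Search in Subpolynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based nearest neighbor indices answer queries by greedy search. For $n$ points in $O(\log n)$ dimensions, guaranteeing that greedy search finds every indexed point can cost nearly $\sqrt n$ distance computations. Avi and Musco introduced much sparser "almost navigable" graphs, but showed that greedy search on them can miss nearly every point. They asked for a relaxation that keeps a search guarantee.

We prove that giving up a vanishing fraction of the points removes the polynomial barrier. Every Euclidean dataset of dimension $O(\log n)$, with coordinates of $\mathrm{polylog}(n)$ bits, has a graph with at most $2n$ edges on which standard greedy search, from one fixed start, finds a $1-o(1)$ fraction of the points using $n^{o(1)}$ distance computations. For 99% recall, the cost is $\exp(\tilde O(\log^{7/8} n))$. We assume nothing about the distribution or the doubling dimension of the data, and use no backtracking, restarts, or Steiner points.

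We also prove that polylogarithmic cost is impossible. On some such datasets, every graph requires cost $\exp(\Omega(\log^{1/10} n))$ to reach even 1% recall.

## 1 Introduction

In nearest neighbor search, we preprocess a set $P\subset\mathbb R^m$ of $n$ points so that the point closest to a query can be found quickly. Throughout, $d$ denotes Euclidean distance. Methods like HNSW [14], DiskANN [17], and NSG [9] store a directed graph on $P$ and search it from a designated start node.

The basic procedure is *greedy search*. It computes the distance from the query to every out-neighbor of the current node. It moves to the closest one if that improves on the current node, and otherwise stops. Its *cost* is the number of distances computed. As usual, we assume that for each $t\in P$, the distances from $t$ to the points of $P$ are distinct.

### 1.1 Navigability and Its Relaxations

A graph is *navigable* if greedy search finds every in-distribution query $t\in P$ from every start. Every dataset has a navigable graph of average degree $O(\sqrt n)$ [6]. For each $\delta>0$, average degree $n^{1/2-\delta}$ can be necessary in dimension $O(\log n)$ [8]. The resulting bound on search cost persists for the best choice of start node ([7]; see the discussion in [5]). Constructions with fast greedy search are known, but their costs are exponential in the dimension or the doubling dimension [3, 10, 11], and are trivial in dimension $C\log n$ for large $C$. Other analyses assume random data [13].

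Avi and Musco [4] call a graph *$\gamma$-almost navigable* if each node has an improving edge towards a $\gamma$ fraction of the other points. They show that $O(n/(1-\gamma))$ edges suffice, and Waizer and Danieli [18] prove a matching lower bound.

**Limitations of existing relaxations.** Almost navigability constrains individual steps, and says little about whole search paths. Even in the plane, greedy search on an almost navigable graph can miss all but a constant number of points [4]. Avi and Musco therefore ask for a relaxation that retains some of the guarantees of navigability.

Conroy et al. [5] change the search rule instead. Their *opportunistic* search moves to the best out-neighbor even when it is worse than the current node, and finds every point at cost $O(m\log n)$. For standard greedy search, to our knowledge, no subpolynomial worst-case bound was known in dimension $O(\log n)$ for any constant recall.

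### 1.2 Our Contributions

We relax the outcome of the search, and include its cost in the definition.

**Definition 1 (Almost Searchable Graph).** A directed graph on $P$ with a designated start node is *$(\epsilon,T)$-searchable* if, for at least $(1-\epsilon)n$ points $t\in P$, greedy search for $t$ returns $t$ at cost at most $T$.

Let $\Delta$ be the *spread* of $P$, the ratio of its largest to its smallest nonzero distance. Our main result is the following.

**Theorem 1.** *Let $P\subset\mathbb R^m$ be any set of $n$ points, where $m\ge\log n$, and let $\epsilon\in(0,1)$. There is an $(\epsilon,T)$-searchable graph on $P$ with at most $2n$ edges and maximum out-degree at most $T$, where*
$$\log T=O\!\left(\Big(\frac{m^2\log^5 n}{\epsilon}\Big)^{1/8}\big(\log\log (n\Delta)\big)^2\right).$$

Data of lower dimension can be padded with zeros. Suppose $\Delta\le 2^{\mathrm{polylog}(n)}$, as holds for coordinates of polylogarithmic bit length. For $m=O(\log n)$, we get $T=\exp(\tilde O(\log^{7/8}n))$ for fixed $\epsilon$, and $T=n^{o(1)}$ even for $\epsilon=(\log n)^{-0.99}$. For fixed $\epsilon$, the cost stays $n^{o(1)}$ up to dimension $(\log n)^{1.49}$.

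The difficulty is that greedy search can get close to its target too early. Take $n/2$ nearly orthogonal unit vectors, together with a tiny core of $n/2$ points near the origin. Once the search for a unit vector $t$ enters the core, every unit vector other than $t$ is out of reach. If the core lies on a line orthogonal to the unit vectors, it also reveals nothing about $t$. (This is why Definition 1 needs a designated start.) Yet searches for core points must enter the core. A general dataset may contain many overlapping traps of this kind, at many scales.

We prove Theorem 1 in Section 2, using three ideas.

1. A target's closest point in a random sample is usually beaten by its closest point in a much larger sample. Growing samples thus keep the search moving.
2. Very few points of a separated set can each lie within about the separation distance of much of another large, equally separated set. Samples from separated sets thus split the nearby targets into small groups.
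3. We offer the samples in an order that splits targets off before any trap for them appears. A point that would trap many others is itself routed through those others.

Our second result, proven in Section 3, shows that a cost of the form $\exp(\log^{\Theta(1)}n)$ is unavoidable.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$ and $n$, with $n$ a power of two. Let $h=c\min\{m^{1/10},\sqrt{\log n}\}$. There is a set of $n$ points in $\mathbb R^m$, of spread $n^{O(1)}$, such that for every graph and start node, greedy search finds at most $e^{-h}n$ of the points at cost at most $e^{h}$.*

For $m=\Theta(\log n)$, this separates standard greedy search from the $O(\log^2 n)$ cost of opportunistic search [5].

**Scope.** Like navigability, our results concern queries in $P$. Theorem 1 is an existence result, and we do not give an efficient construction.

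## 2 Almost Searchable Graphs

In this section we prove Theorem 1. We first establish the geometric fact behind it. We then build a random search tree, bound the number of targets it loses, and turn it into a graph. Logarithms are natural, and the smallest distance in $P$ is scaled to $1$.

### 2.1 Separated Sets Contain Few Hubs

Fix $\eta\in(0,1/100]$. A *scale* is a power of $1+\eta$ in $[1,\Delta]$, and $B$ is the number of scales. A set is *$\rho$-separated* if its pairwise distances are at least $\rho$.

**Definition 2 (Peeling).** A *$K$-peeling* $\sigma$ of $S\subseteq P$ goes through the scales in decreasing order. At scale $\rho$, while the remaining points contain a $\rho$-separated set of size $K$, it removes one. Each removed set is a *block*, and its points $t$ get the label $\sigma(t)=\rho$.

Fewer than $K$ points stay unlabeled. Moreover, for every scale $\rho$,
$$\text{no $K$ points with labels at most $\rho$ are $(1+\eta)\rho$-separated.}\tag{1}$$
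In particular, a $\rho$-separated set has fewer than $K$ points with labels below $\rho$.

We need a standard bound on spherical codes. We include a proof by the rank method (cf. [1]).

**Lemma 3.** *Let $m\ge2$. A $\rho$-separated subset of a ball of radius $\rho\sqrt{(1+10\eta)/2}$ in $\mathbb R^m$ has at most $\exp(O((1+\eta^2m)\log m))$ points.*

*Proof.* Lift the ball to a hemisphere in $\mathbb R^{m+1}$ and normalize. This gives $N$ unit vectors with pairwise inner products at most $\alpha=10\eta$. Let $x$ be the inner product of two of them, chosen independently and uniformly. Put $j=\lceil24\alpha^2m\rceil\le m$ and $b=\sqrt{j/(2em)}\ge2\alpha$.

Entrywise powers of a Gram matrix are positive semidefinite. Hence $\mathbb E x^{2j+1}\ge0$, which gives $\mathbb E|x|^{2j+1}\le2\alpha^{2j+1}+2/N$. The entrywise $j$-th power has trace $N$ and rank at most $\binom{m+j}{j}\le b^{-2j}$. Cauchy–Schwarz on its eigenvalues gives $\mathbb E x^{2j}\ge b^{2j}$. Therefore
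$$b^{2j+1}\le\mathbb E|x|^{2j+1}\le b^{2j+1}/4+2/N,$$
and $N\le3(2em)^{j+1}$. ∎

Given a $K$-peeling $\sigma$ of $S$, a point $w$, and a scale $s$, define
$$N(w,s)=\{\text{labeled }t\in S:\ d(t,w)\le(1+2\eta)\min(\sigma(t),s)\ \text{ or }\ d(t,w)<s/2\}.$$
Call $w$ a *$\gamma$-hub at scale $s$* if $|N(w,s)|>\gamma|S|$. The point $w$ need not belong to $S$.

**Lemma 4.** *Let $\gamma\in(0,1)$, and suppose $\log K\ge C_0\big(\eta^{-1}\log(8B/\gamma)+(1+\eta^2m)\log m\big)$ for a large absolute constant $C_0$. Then any $s$-separated set $U$ contains $O(B^2/(\eta\gamma))$ points that are $\gamma$-hubs at scale $s$.*

*Proof.* Put $\gamma'=\gamma/(B+1)$ and $j=\lceil1/\eta\rceil$. The open balls of radius $s/2$ around the points of $U$ are disjoint, so at most $1/\gamma'$ of them contain more than $\gamma'|S|$ points of $S$.

For every other hub $w$ there is a scale $\rho\le s$ such that more than $\gamma'|S|$ points with label at least $\rho$ are *near* $w$, meaning within distance $(1+2\eta)\rho$. It suffices to show that, for each $\rho$, fewer than $z=\lceil4j/\gamma'\rceil$ points of $U$ have this property.

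Suppose $z$ points do. We use the counting argument of Kővári, Sós, and Turán [12]. Some block with label at least $\rho$ forms at least $\gamma'zK$ near pairs with these points. So at least $\gamma'K/2$ points of the block are each near at least $\gamma'z/2\ge2j$ of them. Each such point is near all of a random $j$-subset with probability at least $(\gamma'/4)^j$. Thus there are $w_1,\dots,w_j\in U$ such that at least $(\gamma'/4)^{j+1}K$ points of the block are near all of them.

Let $\bar w$ be the mean of the $w_i$. They are $\rho$-separated, so $\frac1j\sum_i d(w_i,\bar w)^2\ge(1-1/j)\rho^2/2$. Any $t$ near all of them satisfies
$$d(t,\bar w)^2=\frac1j\sum_i d(t,w_i)^2-\frac1j\sum_i d(w_i,\bar w)^2\le(1+2\eta)^2\rho^2-\frac{1-\eta}{2}\rho^2\le\frac{1+10\eta}{2}\rho^2 .$$
The block is $\rho$-separated, so this contradicts Lemma 3. ∎

### 2.2 A Random Search Tree

**Parameters.** Let $\ell=\log n$ and $k=(m^2\ell^5/\epsilon)^{1/8}$. We may assume that $n$ is large and $k\le\ell$, since otherwise a star proves the theorem. Then $m\le\ell^{3/2}$, $\epsilon\ge1/\ell$, and $k\ge\ell^{7/8}$. Set
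$$\eta=\frac1{100}\sqrt{\frac km},\qquad J=\frac{\eta k^2}{\ell},\qquad A=\Big\lceil\frac\ell J\Big\rceil,\qquad A'=\Big\lceil\frac{\ell}{\eta k}\Big\rceil,\qquad r=\lceil\log(n\Delta)\rceil^{C_1},$$
$$f=\lceil2A/\epsilon\rceil,\qquad g=\lceil\log_{1+\eta}r^3\rceil,\qquad L=fg,\qquad H=A(B+1)L.$$
Note that $J\le\eta k$ and $1/\eta=O(k)$. We choose the constant $C_1$ so that each of $m,1/\epsilon,1/\eta,A,A',B,L$ is at most $r^{1/20}$. Then $H\le r^{1/5}$. The number $H$ will bound the height of the tree, so errors of probability $O(1/r)$ per step are negligible. Finally, set
$$R=r^{3LA},\qquad\beta=\frac1{rR},\qquad\Gamma=\Big\lceil\frac{2r^7e^J}{\beta^2}\Big\rceil,\qquad K_\nu=\lceil r^{C_2k}\rceil(r\Gamma)^\nu,\qquad D=K_{A'+1},\qquad n_0=r^4D^2 .$$
For a large constant $C_2$, Lemma 4 applies whenever $K\ge K_0$ and $\gamma\ge e^{-\eta k}/r$. It then bounds the number of hubs by $r/\gamma$.

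Our choices give $\ell^2/(J^3\epsilon\eta)=10^8$. Hence $LA=O(J\log r)$ and $\log(r\Gamma)=O(J\log^2r)$. Since $A'J=O(k)$,
$$\log n_0=O(k\log^2r).\tag{2}$$
We may therefore also assume $n>n_0$.

**Nodes.** A *weight function* is a map $\Lambda:P\to\mathbb R^{\ge0}$, extended additively to sets. To *sample* it is to pick each $u$ independently with probability $1-e^{-\Lambda(u)}$. A sample misses a set $U$ with probability $e^{-\Lambda(U)}$, and hits it with probability at most $\Lambda(U)$.

Each node of the tree has a *pivot* $w\in P$, a *source* $\Lambda$ from which the pivot was drawn, and a set of *targets* that it receives from its parent. A node receiving at most $n_0$ targets is a *leaf*. Any other node may first discard some targets. If any remain, it takes a *step*:

1. It independently samples $r\Lambda$ and a *fresh* weight function, specified in Section 2.3.
2. Each point in each sample becomes the pivot of a child, whose source is the function that was sampled.
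3. Each target passes to a child with the closest pivot. It is discarded if no child's pivot is at least as close to it as $w$.
4. If there are more than $2rD$ children, they are removed and all targets are discarded.

Rule 3 rarely discards a target $t$. Suppose a node holding $t$ samples $\Lambda$. The probability that $t$ passes to a pivot from this sample and is then discarded by rule 3 at the next step is at most
$$\sum_w\Lambda(w)\exp\big(-r\Lambda\{u:d(t,u)\le d(t,w)\}\big)\le\int_0^\infty e^{-rx}\,dx=\frac1r.\tag{3}$$
The same bound holds for a single pivot drawn from a probability distribution $\Lambda$.

### 2.3 Sweeps

Steps are grouped into *sweeps*. A sweep starts at a non-leaf node that received a target set $S$, and continues along each branch until the target set has shrunk substantially. It has a *level* $\nu\le A'$. Put $a_\nu=1+2\eta-\nu/r$, so that $a_{\nu+1}\ge1+\eta$.

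A sweep inherits a set $S_{\rm old}\supseteq S$, a $(K_\nu/r)$-peeling $\sigma_{\rm old}$ of $S_{\rm old}$, and a weight function $\Lambda_{\rm old}$. The source of its first node is a multiple of $\Lambda_{\rm old}$. The peeling labels all of $S$ and the support of $\Lambda_{\rm old}$. We maintain two invariants, which say that the inherited function has little weight on possible traps.

- **(I1)** If $U$ has at most $r^2e^J$ points in each block of $\sigma_{\rm old}$, then $\Lambda_{\rm old}(U)\le\beta$.
- **(I2)** For every $t\in S$, the set $\{w:d(t,w)\le a_\nu\sigma_{\rm old}(t),\ \sigma_{\rm old}(w)<\sigma_{\rm old}(t)\}$ has $\Lambda_{\rm old}$-weight at most $\beta$.

There are at most $|S_{\rm old}|/(\Gamma K_{\nu-1})$ blocks. So (I1) holds whenever
$$\Lambda_{\rm old}(w)\le\frac{2r^5K_{\nu-1}}{\beta|S_{\rm old}|}\quad\text{for all }w.\tag{4}$$

**The root.** Let $S_{\rm old}=P$, and let $\sigma_{\rm old}$ be a $(K_1/r)$-peeling. Let $\rho^*$ be the largest scale such that at least $n/r$ points have label at least $\rho^*$. Let $\Lambda_{\rm old}$ be the uniform distribution on those points. It is the root's source, and the root's pivot is one draw from it. The root receives all points with label at most $\rho^*$, which omits at most $2n/r$ points. Both (4) and (I2) hold at level $1$.

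We now describe a sweep of level $\nu$. Write $K=K_\nu$ and $a=a_{\nu+1}$. Below, "few" means $O(r^{-3/4}|S|)$. The first node makes three deterministic preparations.

**Labels.** Take a $K$-peeling $\sigma$ and a $\Gamma K$-peeling $\sigma'$ of $S$. The sets $N(w,s)$ and hubs always refer to $\sigma$. Let $S^\circ$ consist of the points $t$ labeled by both peelings that satisfy
$$\sigma'(t)\le\sigma(t)\le\sigma_{\rm old}(t)\qquad\text{and}\qquad|N(t,\sigma(t))|\le e^{-\eta k}|S|/r.\tag{5}$$
Discard the other targets. There are few of them. At most $2D$ are unlabeled. By (1), each block of $\sigma'$ has fewer than $K$ points with $\sigma<\sigma'$, and each block of $\sigma$ has fewer than $K/r$ points with $\sigma_{\rm old}<\sigma$. By Lemma 4, each block of $\sigma$ has at most $r^2e^{\eta k}\le K/r$ points violating the last condition.

**Items and deadlines.** For $u\in S^\circ$, the points that $u$ might trap are
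$$V(u)=\{t\in S^\circ:\ \sigma'(u)<\sigma'(t)\le\sigma(u),\ \ d(t,u)\le a\sigma'(t)\}.$$
Call $u$ *dangerous* if $|V(u)|\ge\beta|S|/(r^3K)$. An *item* is a weighted pair of a point and a scale. We create

- a *heavy* item $(u,\sigma'(u))$ of weight $r^5K/(\beta|S|)$ for every $u\in S^\circ$;
- a *light* item $(u,\sigma(u))$ of weight $r^2K/|S|$ for every $u\in S^\circ$ that is not dangerous.

Every item $(u,s)$ has $s\le\sigma(u)$. A *deadline* for $t\in S^\circ$ is a scale $\theta\in[\sigma'(t),\sigma(t)]$ such that the items $(u,\theta)$ with $d(t,u)\le a\theta$ have total weight at least $r$.

All but few targets have a deadline. If $t$ is dangerous, take the most common value of $\sigma'$ on $V(t)$. The corresponding heavy items have weight at least $r^2/B\ge r$. Now consider the non-dangerous points with $\sigma$-label $\rho$. Such a point has deadline $\rho$ unless fewer than $|S|/(rK)$ of these points lie at distance less than $(1+\eta)\rho$ from it. By (1), a maximal $(1+\eta)\rho$-separated set of exceptions has fewer than $K$ points. So there are at most $|S|/r$ exceptions per scale.

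Discard the targets without a deadline. Fix a deadline $\theta(t)$ for each remaining target, and say that the items counted in its definition *serve* $t$. Also discard $t$ unless
$$\text{the light items $(u,\sigma(u))$ with $t\in V(u)$ have total weight at most }\beta.\tag{6}$$
Summed over $t$, this weight is at most $\beta|S|/r$. So (6) fails for at most $|S|/r$ targets.

**Schedule.** Locally, we want to offer items in decreasing order of scale. One global order would leave some targets waiting too long, since each step of waiting multiplies a sample's size by $r$. We localize the order with randomly shifted grids, as in [2].

Divide the scales into consecutive groups of $g$, and delete every $f$-th group. Choose the offset so that at most $|S|/f$ targets have their deadline deleted. Discard those targets, and delete the items at deleted scales. The maximal runs of remaining scales are *bands*. Each band has at most $L$ scales, and scales in different bands differ by a factor of at least $r^3$.

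To a band with largest scale $\rho$, assign a grid of half-open cubes whose side is the power of two in $[2r\rho,4r\rho)$. The grids share an origin, so any two cubes are nested or disjoint. Since $4\sqrt m\le r$,
$$\text{a cube has diameter at most $s/r$ for every scale $s$ in a higher band.}\tag{7}$$
A target is *padded* if, for every band, its cube in that band's grid contains the ball of radius $2\rho$ around it. For a uniformly random shift of the origin, this fails with probability at most $2mB/r$. Fix a shift for which few targets are unpadded, and discard them.

The *cube of an item* $(u,s)$ is the cube containing $u$ in the grid of the band of $s$. The cube of a target $t$ is defined in the same way from $(t,\theta(t))$. A cube is *occupied* if it is the cube of a remaining target. Delete all items whose cubes are unoccupied.

A cube is *cold* if its $\Lambda_{\rm old}$-weight is at most $2\beta$. The *depth* of an occupied cube is the number of cold occupied cubes that contain it, counting itself if it is cold. The *time* of an item is
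$$L\cdot(\text{depth of its cube})+(\text{rank of its scale within its band}),$$
where the largest scale has rank $1$. Define the time $\tau(t)$ of a target from $(t,\theta(t))$ in the same way. All times lie in $[1,(B+1)L]$. By padding, the items serving $t$ have the same cube as $t$. So they are not deleted, and they have time $\tau(t)$.

Let $\Lambda_j(u)$ be the total weight of the items at $u$ that have time $j$.

**Running the sweep.** On every branch, step $j$ of the sweep uses $\Lambda_j$ as its fresh function. The source of each child arises from one *base*, either $\Lambda_{\rm old}$ or some $\Lambda_i$, by multiplying by $r$ zero or more times. Call the child *old* or *new* accordingly.

An old child is *small* if it receives at most $e^{-J}|S|$ targets. A new child is *small* if it receives at most $e^{-\eta k}|S|$ targets. All other children are *large*. A non-leaf child created in step $j$ proceeds as follows.

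- A small old child starts a sweep of level $\nu$ with the same inherited data.
- A small new child with base $\Lambda_i$ starts a sweep of level $\nu+1$, with $(S_{\rm old},\sigma_{\rm old},\Lambda_{\rm old})=(S,\sigma',\Lambda_i)$.
- A large child discards the targets with $\tau(t)=j$ (the *deadline rule*). If the last $3L$ pivots drawn on its branch in this sweep had the same base, it discards all its targets (the *repetition rule*). If any targets remain, it takes step $j+1$.

Along a branch, each completed sweep shrinks the target set by a factor of at least $e^J$. Each increase in level shrinks it by at least $e^{\eta k}$. So a branch has at most $A$ sweeps, levels are at most $A'$, and the tree has height at most $H$.

By the repetition rule, a base is multiplied by $r$ at most $3L$ times per sweep. Thus every sampled function is at most $R$ times its base. A base created by a sweep with set $S$ is supported on $S$, and each of its sampled multiples satisfies
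$$\Lambda(u)\le R\cdot\frac{2r^5K_{A'}}{\beta|S|}\le\frac D{|S|}\quad\text{for all }u.\tag{8}$$
The same holds for the root's base, with $S=P$.

### 2.4 Analysis of a Sweep

We first show that no item of a smaller scale appears near a target before the target's time has passed.

**Claim 5.** *Let $t$ survive the preparations. If an item $(u,s)$ has time at most $\tau(t)$ and $d(t,u)\le a\theta(t)$, then $s\ge\theta(t)$.*

*Proof.* Suppose $s<\theta(t)$. By padding, $u$ lies in the cube of $t$. If $s$ and $\theta(t)$ are in the same band, the item has the same cube and a larger rank, so its time exceeds $\tau(t)$.

Otherwise the item's cube $Q$ lies strictly inside the cube of $t$. By (7), its diameter is at most $\theta(t)/r$. So all of $Q$ is within distance $(a+1/r)\theta(t)\le a_\nu\sigma_{\rm old}(t)$ of $t$. By (I2), the points of $Q$ with old label below $\sigma_{\rm old}(t)$ have $\Lambda_{\rm old}$-weight at most $\beta$. The other labeled points of $Q$ have old label at least $\theta(t)>\operatorname{diam}Q$, so no two share an old block. By (I1), they also have weight at most $\beta$.

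Hence $Q$ is cold. It is therefore deeper than the cube of $t$, and the item's time again exceeds $\tau(t)$. ∎

**Claim 6.** *Every sweep satisfies (I1) and (I2).*

*Proof.* We use induction from the root. At a small old child, the invariants pass to the smaller target set. Consider a small new child with base $\Lambda_i$. The item weights give (4) at level $\nu+1$, and hence (I1).

Each of the child's targets $t$ has $\tau(t)\ge i$, by the deadline rule. Let $(u,s)$ be an item of time $i$ with $d(t,u)\le a\sigma'(t)$ and $\sigma'(u)<\sigma'(t)$. Claim 5 gives $s\ge\theta(t)\ge\sigma'(t)>\sigma'(u)$. So the item is light, $s=\sigma(u)$, and $t\in V(u)$. By (6), such items have total weight at most $\beta$. This is (I2). ∎

The two discarding rules lose few targets because a target subject to either rule has almost always been sent to a pivot that is near very few targets. Such targets can only be a tiny part of a large child.

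**Claim 7.** *In expectation, the deadline and repetition rules discard few targets during a sweep.*

*Proof.* Call a point $w$ an *old hub* if it is an $(e^{-J}/r)$-hub at scale $\sigma_{\rm old}(w)$. By Lemma 4, each old block contains at most $r^2e^J$ old hubs. By (I1), their total $\Lambda_{\rm old}$-weight is at most $\beta$.

Say that $t$ is *caught* if it passes to a large child with pivot $w$, and either

- the child is new and $t\in N(w,\sigma(w))$, or
- the child is old, $w$ is not an old hub, and $t\in N(w,\sigma_{\rm old}(w))$.

Across all branches, step $j$ creates at most $e^{\eta k}$ large new children and at most $e^J$ large old children. By (5) and the definition of an old hub, at most $2|S|/r$ targets are caught in step $j$. So few are caught in the whole sweep.

Now fix a target $t$ whose cube has depth $h$. Let $Q_1\supset\dots\supset Q_h$ be the cold occupied cubes containing its cube, so that $Q_i$ has depth $i$. For each $i$, fix a target $t_i$ whose cube is $Q_i$. Say that $t$ is *unlucky* if one of the following happens in some step $j$ at a node holding $t$.

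- A sample with base $\Lambda_{\rm old}$ contains an old hub, a point of the set in (I2) for $t$, or (if $h\ge1$) a point of $Q_1$.
- The sample of $\Lambda_j$ misses all items serving one of $t,t_1,\dots,t_h$ whose time is $j$.

The first event has probability at most $4\beta R=4/r$ per step, and the second at most $2e^{-r}$. So few targets are unlucky in expectation. It remains to show that a target discarded by either rule is caught or unlucky. Assume it is not unlucky.

*Deadline rule.* A point serving $t$ is sampled in step $\tau(t)$. So the pivot $w$ that receives $t$ has $d(t,w)\le a\theta(t)$. If the child is new, Claim 5 gives $\sigma(w)\ge\theta(t)$. If it is old, then $w$ is not an old hub and avoids the set in (I2), so $\sigma_{\rm old}(w)\ge\sigma_{\rm old}(t)\ge\theta(t)$. Since also $\sigma(t)\ge\theta(t)$ and $a\le1+2\eta$, the target is caught in both cases.

*Repetition rule.* Suppose the pivots of steps $i,\dots,i+3L-1$ share a base. A base is never sampled again on a branch once another base has won a step. So this base is either $\Lambda_i$, or $\Lambda_{\rm old}$ with $i=1$.

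Write $bL<i\le(b+1)L$. Then $\tau(t)\ge i+3L-1\ge(b+3)L$, so $h\ge b+2$. The time $j$ of $t_{b+2}$ lies in $((b+2)L,(b+3)L]$, and so is one of these steps. A point of $Q_{b+2}$ is sampled in step $j$. The pivot $w$ that receives $t$ in that step therefore satisfies $d(t,w)\le\operatorname{diam}Q_{b+2}$. By (7) and padding, $w\in Q_{b+1}$.

If the base were $\Lambda_{\rm old}$, then $b=0$ and $t$ would be unlucky. So $w$ comes from an item $(w,s)$ of time $i$, whose cube has depth $b$. That cube meets $Q_{b+1}$ and has smaller depth, so it strictly contains $Q_{b+1}$. By (7), $d(t,w)\le s/r<\sigma(w)/2$. Hence $t$ is caught. ∎

### 2.5 From the Tree to a Graph

A data point might be the pivot of several tree nodes, but it can have only one adjacency list. The leaf size $n_0$ is large enough that this rarely matters.

*Proof of Theorem 1.* We first count discarded targets. By Section 2.3 and Claim 7, the preparations and the two rules of a sweep discard an expected fraction at most $1/f+O(r^{-3/4})$ of its set $S$. Each point enters at most $A$ sweeps. By (3), (8), and Markov's inequality, rules 3 and 4 of a step discard a given target with probability $O(H/r)$ over the whole tree. Including the loss at the root, the expected fraction of $P$ that reaches no leaf is at most
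$$A/f+O(Ar^{-3/4}+H/r)\le 2\epsilon/3.$$

Next, fix $u\in P$. We bound the total weight on $u$ over all samples in the tree. A base created by a sweep with set $S$ is sampled only at non-leaf nodes in the subtree of the sweep's first node. At most $H|S|/n_0$ of these nodes take a step, and each draws two samples. The point $u$ lies in the sets $S$ of at most $A$ sweeps. Counting the root's base as well, (8) shows that in every outcome the total weight on $u$ is at most
$$2(A+1)HD/n_0\le1/(r^3D).$$

Fix a target $t$. A node's behavior depends only on its own samples and those of its ancestors. So we may reveal the samples along the branch of $t$ first, one at a time, and then all the others. The expected number of points drawn along this branch, including the root's pivot, is at most $1+2HD\le rD$. Each is drawn again later with conditional probability at most $1/(r^3D)$. Hence, with probability at least $1-1/r^2$, no pivot on the branch of $t$ is the pivot of another node.

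Call $t$ *good* if this holds and $t$ reaches a leaf. Fix an outcome with at least $(1-\epsilon)n$ good targets, and define the graph as follows. If $u$ is the pivot of exactly one node, its out-neighbors are that node's targets if the node is a leaf, and the pivots of its children otherwise. All other points have no out-edges. The start node is the root's pivot.

For a good target $t$, each pivot on its branch is the closest out-neighbor of the previous pivot. It is at least as close to $t$ as the previous pivot and is a different point, so it is strictly closer. Greedy search thus follows the branch to its leaf, and then moves to $t$ if it is not already there.

All out-degrees are at most $n_0$, so the cost is at most $T=1+(H+2)n_0$. By (2), $\log T=O(k\log^2r)$, which is the claimed bound. The leaves contribute at most $n$ edges, and the other nodes at most $(Hn/n_0)\cdot2rD\le n$. ∎

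## 3 Limits of Greedy Search

We now prove Theorem 2. Greedy search changes course only when it sees a *record*, a point better than all earlier ones. Among $T$ independent values there are only about $\log T$ records. Their positions carry about $\log^2T$ bits, which must suffice to identify the target. We show that this reasoning survives the dependencies of low dimension.

The records of a real sequence are the indices whose values exceed all earlier values. For independent, identically distributed continuous variables, index $i$ is a record with probability $1/i$, independently of the other indices [15]. We also use Slepian's inequality [16]: for centered Gaussian vectors with unit variances, increasing the correlations cannot decrease the probability that all coordinates lie below given thresholds.

**Lemma 8.** *There are absolute constants $C_3,C_4$ with the following property. Let $T\ge2$, $j\le T$, and $1\in I\subseteq[j]$ with $|I|=k$. Put $Z=C_3\sqrt{k\log T}$. Let $\xi_1,\dots,\xi_j$ be centered jointly Gaussian variables with unit variances and correlations at most $\mu=Z^{-4}$ in absolute value. Then*
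$$\Pr[\text{the set of records is }I]\le C_4^k\prod_{i\in I}\frac1i+T^{-2k}.$$

*Proof.* Let $x=(\xi_i)_{i\in I}$. Its covariance matrix is within $k\mu\le Z^{-2}$ of the identity in operator norm. For large $C_3$, we have $\|x\|\le Z$ except with probability $T^{-2k}/2$. On this ball, the density of $x$ is at most $e^{O(k)}\varphi(x)$, where $\varphi$ is the standard Gaussian density.

Condition on such an $x$. For $l\notin I$, let $x_{(l)}$ be the last entry of $x$ before index $l$. The event requires that $x$ is increasing and that $\xi_l\le x_{(l)}$ for all $l\notin I$. Each conditional mean has absolute value at most $2\sqrt k\mu Z\le2Z^{-2}$. Conditioning changes each covariance by at most $2k\mu^2\le\mu$. After standardizing, the variables therefore have correlations at most $3\mu$, and must lie below $x_{(l)}+O(Z^{-2})$.

By Slepian's inequality, we may replace them by $\sqrt{1-3\mu}\,g_l+\sqrt{3\mu}\,g_0$, where the $g$'s are independent standard Gaussians. We have $g_0\ge-Z$ except with probability $T^{-2k}/2$. In that case the constraints imply $g_l\le x_{(l)}+\delta$, for a fixed $\delta=O(1/Z)$.

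Finally, $\varphi(x)\le e^{O(k)}\varphi(x+\delta\mathbf 1)$ when $\|x\|\le Z$. Substituting $y=x+\delta\mathbf 1$ bounds the desired probability by
$$T^{-2k}+e^{O(k)}\int_{y\text{ increasing}}\varphi(y)\prod_{l\notin I}\Pr[g_l\le y_{(l)}]\,dy.$$
The integral is the probability that independent Gaussians have record set $I$. This is at most $\prod_{i\in I}1/i$. ∎

*Proof of Theorem 2.* Let $T=\lfloor e^h\rfloor$ and $k=\lceil2e^2C_4h\rceil$, where we may assume $C_4\ge1$. Let $N$ be the least power of two that is at least $T^{10k}$, and let $m'=\lceil C_5h^{10}\rceil$ for a large constant $C_5$. Since $\log N=O(h^2)$, a small enough $c$ gives $N\le n$ and $m'<m$.

**The dataset.** Let $X$ consist of $N$ independent uniform unit vectors in $\mathbb R^{m'}$. A *pattern* is a sequence of distinct points $u_1,\dots,u_j\in X$, with $j\le T$, together with a set $I\subseteq[j]$. A vector $x$ *follows* the pattern if the record set of $\langle x,u_1\rangle,\dots,\langle x,u_j\rangle$ is $I$. With high probability, the following all hold.

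1. Distinct points of $X$ have inner products of absolute value $O(\sqrt{\log N/m'})$. For large $C_5$, this is at most the $\mu$ of Lemma 8.
2. For all $x,u,u'\in X$ with $u\ne u'$, we have $|\langle x,u-u'\rangle|\ge N^{-4}$. This follows from property 1 and a union bound, since a coordinate of a random unit vector has density $O(\sqrt{m'})$.
3. For every pattern, the fraction of $X$ that follows it exceeds the probability that a uniform unit vector does by at most $T/N+N^{-1/3}\le T^{-2k}$. To see this, condition on the points of the pattern and apply Hoeffding's inequality to the others. The failure probability is $\exp(-\Omega(N^{1/3}))$, and there are at most $T(2N)^T$ patterns.

Fix such an $X$. Let $Y\subset[0,N^{-2}]$ be a set of $n/N$ reals with distinct pairwise distances, all at least $n^{-O(1)}$. Random points suffice. Our dataset is $P=X\times Y$, which has spread $n^{O(1)}$. By property 2, a query $(x,y)\in P$ ranks the points $(u,y')$ first by $\langle x,u\rangle$ and then by $|y-y'|$.

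**The search.** Fix a graph, a start node, an order on each adjacency list, and a value $y\in Y$. Greedy search for $(x,y)$ can be run by comparing each evaluated point with the best point seen so far. Let $u_1,u_2,\dots$ be the distinct first components that it sees, in order.

If an evaluated point has the same first component as the best point, the comparison is decided by $y$. If it has a different first component that was seen before, it loses. If it has a new first component, it wins exactly when that component is a record. So the positions of the records determine the execution, and in particular the sequence $u_1,u_2,\dots$.

It follows that at most $T^{k-1}\cdot T$ values of $x$ are found at cost at most $T$ with fewer than $k$ records. Every other $x$ found at this cost follows the pattern determined by its first $k$ record positions $I\subseteq[T]$, cut off at $\max I$. A uniform unit vector has the same record distribution as a standard Gaussian vector. By Lemma 8 and property 3, the fraction of $x\in X$ that are found is at most
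$$\frac{T^k}N+\sum_{|I|=k}\Big(C_4^k\prod_{i\in I}\frac1i+2T^{-2k}\Big)\le\frac{(C_4(1+h))^k}{k!}+3T^{-k}\le e^{-k}+3T^{-k}\le e^{-h}.$$
This holds for every $y\in Y$, which proves the theorem. ∎

## 4 Discussion

In dimension $O(\log n)$, the polynomial cost of greedy search for indexed points comes from insisting on the last few of them. At any fixed recall strictly between $0$ and $1$, and spread at most $2^{\mathrm{polylog}(n)}$, the worst-case cost on the best graph lies between $\exp(\Omega(\log^{1/10}n))$ and $\exp(\tilde O(\log^{7/8}n))$. The correct exponent remains open.

Two further questions stand out. The first is whether such graphs can be built in near-linear time, as almost navigable graphs can. Our peelings require finding large separated sets, which we do not know how to do efficiently. The second is whether subpolynomial cost is possible in every polylogarithmic dimension. Our argument stops short of dimension $\log^{3/2}n$, while the lower bound of Theorem 2 never exceeds $\exp(O(\sqrt{\log n}))$.
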